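# Asynchronous dSAGA: Gaining stability by dropping synchronisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed SAGA (dSAGA) is known to converge on quadratic losses when the Hessians of its $K$ nodes differ by a relative amount $\rho<1$. We show that synchronisation is what confines it to constant $\rho$. When the nodes report one at a time in random order, the same update converges for $\rho\le K+2$ and can diverge in mean square for $\rho\ge K+3$. We give its exact worst-case rate. With delays up to $\tau<K$, the threshold is of order $K/\tau$. A variant covers every $\rho$ and reaches a small error $\varepsilon$ in $O\big(K\log(1/\varepsilon)/\log(1+\sqrt{K/\rho})\big)$ exchanges, which is optimal among span methods.

## 1. Introduction

Training a model on data spread over $K\ge2$ nodes amounts to minimising
$$f(w)=\frac1K\sum_{k=1}^K f_k(w),\qquad w\in\mathbb R^d,$$
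where only node $k$ can evaluate $f_k$. When the network is slow, the cost to reduce is the number of *exchanges*. In one exchange, one node receives and returns a few vectors.

Calauzènes and Le Roux (2017) proposed dSAGA for this problem. Each node minimises a corrected local loss with SAGA (Defazio et al., 2014a), after which all nodes average their parameters and their gradients. As in FADL (Mahajan et al., 2013) and DANE (Shamir et al., 2014), the correction is linear, but dSAGA needs only one communication per outer iteration. It has no outer step size. For quadratic losses with Hessians $H_k$ and exact local minimisation, its authors prove linear convergence when $\|I-H_k^{-1}H_l\|_2\le\rho<1$ for all $k,l$. They leave the design of an asynchronous algorithm as future work.

We ask what happens if the update is kept and the synchronisation is removed. The algorithm turns out to become much more stable, because its outer iteration is skew-symmetric for a suitable inner product. The synchronous version can diverge at $\rho=5$, however large $K$ is. With one random node at a time, $2K\log((1+\rho)/\varepsilon)$ updates give relative error $\varepsilon$ for every $\rho\le K/2$. The same inner product leads to the optimal number of exchanges for every $\rho$.

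Most work on communication assumes an additive bound $\delta$ on the differences between Hessians, and strong convexity $\mu$. By sampling nodes, Khaled and Jin (2023) and Lin et al. (2023) need $\tilde O(K+K^{3/4}\sqrt{\delta/\mu})$ exchanges, and Wang (2026) studies a cap on the number of nodes per round. However, rescaling the coordinates can make $\delta/\mu$ arbitrarily large at fixed $\rho$.

Two standard approaches are insensitive to such rescaling. The first contacts every node in every round, and needs $\Omega(\sqrt\rho\log(1/\varepsilon))$ rounds (Arjevani and Shamir, 2015). The second preconditions an accelerated finite-sum method (Allen-Zhu, 2017) with the Hessian of one node. This can leave a condition number of $(1+\rho)^2/(1+\rho/K)$, as it does for $H_k=I+\rho u_ku_k^\top$ with orthonormal $u_k$. At $\rho=K/2$, both guarantees are of order $K^{3/2}\log(1/\varepsilon)$ exchanges, which is $\sqrt K$ times ours. Pooling the inverse Hessians of several nodes gives a better preconditioner, but matrix concentration then brings in a factor $\log d$. Our bounds do not depend on $d$.

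Linear rates are also known for asynchronous distributed SAGA with gradient steps (Glasgow and Wootters, 2022) and for unknown participation probabilities (Ying et al., 2025). These rates depend on the condition number $L/\mu$ and require a suitable step size.

The closest earlier result is the "big data" condition of Finito and MISO (Defazio et al., 2014b; Mairal, 2015). These methods take a step of order $1/\mu$, which is too long for batch gradient descent, and converge under random updates when $K\ge2L/\mu$. Our threshold is of the same kind. It differs in that it involves only the similarity of the nodes, it is exact, and the outer iteration needs no constant of the problem.

## 2. Asynchronous dSAGA

Throughout, $f_k$ is the average of $n$ losses $f_{k,i}$ and is quadratic, with gradient $g_k$ and Hessian $H_k\succ0$. We assume that, for some $\rho>0$,
$$H_l\preceq(1+\rho)H_k\qquad\text{for all }k,l.\tag{S}$$
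This follows from $\|I-H_k^{-1}H_l\|_2\le\rho$, and it is invariant under linear changes of coordinates. We set
$$\chi=\frac{\rho^2}{1+\rho},\qquad\text{so that}\qquad \rho-1\le\chi\le\rho,\qquad \chi(1+\chi)\le\rho^2 .$$

### 2.1 Algorithm

Node $k$ holds a parameter $w_k$ and a gradient estimate $\hat g_k$, initialised at $w^0$ and $g_k(w^0)$. The server holds only their averages $\bar w$ and $\bar g$.

> **Algorithm 1: asynchronous dSAGA update of node $k$**
> 1. Read $\bar w$ and $\bar g$.
> 2. Compute and store every $\nabla f_{k,i}(\bar w)$.
> 3. Starting at $\bar w$, run $U$ passes of SAGA on $w\mapsto f_k(w)+(\bar g-g_k(\bar w))^\top w$.
> 4. Set $w_k$ to the last iterate and $\hat g_k$ to the mean of the stored gradients of the $f_{k,i}$.
> 5. Send the changes in $w_k$ and $\hat g_k$ to the server, which updates $\bar w$ and $\bar g$.

Step 2 is the local gradient pass of dSAGA, which we also use to refresh the memory. In the synchronous algorithm, all nodes perform this update together. We use the following conventions.

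- The $t$-th write comes from node $k_t$, which equals $k$ with probability $p_k>0$, independently of the past. The algorithm does not know the $p_k$.
- There are no delays in Section 3, so each update reads the current averages.
- Except in Section 4.2, $U=\infty$. Then $\hat g_k=g_k(w_k)$, and the update is $w_k\leftarrow\bar w-H_k^{-1}\bar g$.
- The minimiser of $f$ is $w^*$, its value is $f^*$, and $\Delta=f(w^0)-f^*$. We write $|v|_A^2=v^\top Av$.

Let $e=(w_k-w^*)_k\in\mathbb R^{Kd}$. Since $\sum_l g_l(w^*)=0$, we have $\bar g=\frac1K\sum_lH_le_l$. As observed by Calauzènes and Le Roux, the update therefore replaces $e_k$ by
$$(Me)_k=\frac1K\sum_l(I-H_k^{-1}H_l)\,e_l .$$

## 3. Convergence Proof without Delays

We equip $\mathbb R^{Kd}$ with the inner product $\langle e,e'\rangle=\frac1K\sum_ke_k^\top H_ke'_k$ and its norm $\|\cdot\|$. Let $E_k$ be the projection on block $k$. We measure progress by the *residual* $r=(I-M)e$.

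**Lemma 1 (Skew-symmetry).** *Under (S), the following hold for every $e$.*

*(a) $M$ is skew-adjoint and $E_kME_k=0$.*

*(b) For $l\ne k$, $\|E_lME_ke\|^2\le\frac{\chi}{K^2}\|E_ke\|^2$, with equality if every eigenvalue of $H_k^{-1}H_l$ is $(1+\rho)^{\pm1}$. Hence $\|ME_ke\|^2\le\frac\chi K\|E_ke\|^2$ and $\|Me\|^2\le\chi\|e\|^2$.*

*(c) $\|e\|^2\le\|r\|^2\le(1+\chi)\|e\|^2$. Moreover, $2(f(\bar w)-f^*)$ and $\frac1K\sum_k|\bar g|^2_{H_k^{-1}}$ are both at most $\|r\|^2$.*

*Proof.* For (a), the form $\langle e,Me'\rangle=K^{-2}\sum_{k,l}e_k^\top(H_k-H_l)e'_l$ is antisymmetric, and its terms with $k=l$ vanish.

For (b), let $A=H_k^{-1/2}H_lH_k^{-1/2}$. Then
$$(I-H_l^{-1}H_k)^\top H_l(I-H_l^{-1}H_k)=H_k^{1/2}(A+A^{-1}-2I)H_k^{1/2}.$$
The eigenvalues of $A$ lie in $[(1+\rho)^{-1},1+\rho]$. On this interval $\lambda+1/\lambda-2\le\chi$, with equality at the endpoints. This proves the first claim. Summing over $l$ gives the second, and the third follows from
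$$\|Me\|\le\sqrt{\chi/K}\,\textstyle\sum_k\|E_ke\|\le\sqrt\chi\,\|e\|.$$

For (c), we have $e\perp Me$, so $\|r\|^2=\|e\|^2+\|Me\|^2=\|e+Me\|^2$. Now put $c_k=w_k-\bar w$ and $h_k=H_k^{-1}\bar g$. Then $r=c+h$, and $c\perp h$ because $\sum_kc_k=0$. Thus $\|h\|\le\|r\|=\|h-c\|$. Finally, every block of $\frac12(e+Me)+\frac12(h-c)$ equals $\bar w-w^*$. The squared norm of this vector is $2(f(\bar w)-f^*)$, and its norm is at most $\|r\|$. ∎

To allow for unequal speeds, let $P=\sum_kp_kE_k$ and $\Phi(r)=\langle r,Pr\rangle$.

**Theorem 2 (Convergence).** *Assume (S), and let*
$$q=(1-p_{\min})\Big(1+\frac\chi{K^2}\Big).$$
*Then $\mathbb E\,\Phi(r^t)\le q^t\,\Phi(r^0)$, and*
$$\mathbb E f(\bar w^t)-f^*\le\frac{p_{\max}}{p_{\min}}(1+\chi)\,q^t\Delta.\tag{1}$$
*If $p_k=1/K$, then for every $K$ and $\rho$ there is an instance satisfying (S) on which $\mathbb E\|r^t\|^2=q^t\|r^0\|^2$ for all $t$. In this uniform case, $\mathbb E\|e^t\|^2\to0$ on all instances if and only if $\chi<K^2/(K-1)$. This holds for $\rho\le K+2$ and fails for $\rho\ge K+3$.*

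*Proof.* Consider more generally a step $e^+=e-E_ks$, where $s$ is fixed before $k$ is drawn. Then $r^+=r-(I-M)E_ks$. By Lemma 1(a), $E_ks$ and $ME_ks$ occupy different blocks, so
$$\mathbb E\,\Phi(r^+)=\Phi(r)-2\langle Pr,(I-M)Ps\rangle+\|Ps\|^2+\sum_kp_k\Phi(ME_ks).$$
Skew-symmetry gives $\langle Ps,(I-M)Ps\rangle=\|Ps\|^2$. Hence
$$\mathbb E\,\Phi(r^+)=\Phi(r)-\|Ps\|^2+\sum_kp_k\Phi(ME_ks)-2\langle P(r-s),(I-M)Ps\rangle.\tag{2}$$
By Lemma 1(b),
$$\Phi(ME_ks)=\sum_{l\ne k}p_l\|E_lME_ks\|^2\le(1-p_k)\frac\chi{K^2}\|E_ks\|^2.\tag{3}$$
Without delays we have $s=r$, and therefore
$$\mathbb E\,\Phi(r^+)\le\sum_k(1-p_k)\Big(1+\frac\chi{K^2}\Big)p_k\|E_kr\|^2\le q\,\Phi(r).$$
The bound (1) follows from Lemma 1(c) and $\|e^0\|^2=2\Delta$.

For uniform $p$, the only inequality we used is (3). To make it an equality, take symmetric matrices with $\Gamma_k^2=I$ and $\Gamma_k\Gamma_l=-\Gamma_l\Gamma_k$ for $k\neq l$. In dimension $2^K$, the Jordan–Wigner matrices
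$$\Gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(K-k)}$$
have these properties. Set $H_k=\sqrt{1+\chi/2}\,I+\sqrt{\chi/2}\,\Gamma_k$. This matrix is positive definite, and its inverse is obtained by changing the sign of $\Gamma_k$. For $k\ne l$ we get
$$H_k^{-1}H_l+H_l^{-1}H_k=(2+\chi)I .$$
Every eigenvalue of $H_k^{-1}H_l$ is thus $(1+\rho)^{\pm1}$. So (S) holds and (3) is an equality.

Finally, $q<1$ means $\chi<K+1+\frac1{K-1}$, while $\chi=\rho-1+\frac1{1+\rho}$. ∎

The factor $1-p_{\min}$ is the probability that the slowest node stays silent for one step. The differences between nodes cost only the further factor $1+\chi/K^2$.

The random order matters. Consider the *two-group instance*, where $d=1$, $K$ is even, half of the nodes have $H_k=1$ and the others have $H_k=1+\rho$. On vectors that are constant within each group, $M$ acts as
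$$(x,y)\mapsto\Big(-\frac\rho2\,y,\ \frac{\rho}{2(1+\rho)}\,x\Big),\qquad\text{so}\qquad M^2=-\frac\chi4 I.$$
Synchronous dSAGA therefore diverges when $\chi>4$, that is, when $\rho>2+2\sqrt2$. So does the cyclic order that visits one group and then the other, since each sweep multiplies $y$ by $-\chi/4$.

With uniform random order, (2) gives the exact factor $1-\frac1K+\frac{\chi}{2K^2}$ on this instance, which exceeds $1$ at $\rho=2K+1$. The threshold is thus of order $K$ even in dimension one.

We next evaluate $\rho$ in the Gaussian model of Calauzènes and Le Roux.

**Lemma 3 (Gaussian data).** *Let each $H_k$ be the average of $xx^\top$ over its own $n$ independent samples $x\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. Fix $K$, and let $d,n\to\infty$ with $d/n\to\gamma\in(0,1)$. Then the smallest $\rho$ in (S) tends in probability to $2h/(1-h)$, where $h=\sqrt{2\gamma-\gamma^2}$. With probability tending to one:*

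- *uniform asynchronous dSAGA converges in mean square if $\gamma\le1-2/\sqrt{K+5}$;*
- *the synchronous iteration has spectral radius above $1$ if $\gamma>K/(2K-1)$.*

*Proof.* For $k\ne l$, the matrix $H_k^{-1}H_l$ is a Fisher matrix, whose spectrum does not depend on $\Sigma$. Its mean eigenvalue tends to $1/(1-\gamma)$, and its largest eigenvalue tends to $(1+h)^2/(1-\gamma)^2=(1+h)/(1-h)$ (Wachter, 1980; Bai and Silverstein, 1998). This gives the limit of $\rho$, and $\chi\to4(1-\gamma)^{-2}-4$. Under the first condition this limit is at most $K+1$, so Theorem 2 applies.

Let $H$ and $B$ be the averages of the $H_k$ and of the $H_k^{-1}$. If all blocks of $e$ equal $u$, then $\|e\|^2=u^\top Hu$ and $\|Me\|^2=u^\top(HBH-H)u$. Hence
$$\|M\|^2\ge\frac1d\operatorname{tr}(BH)-1\to\frac{K-1}K\cdot\frac\gamma{1-\gamma}.$$
Under the second condition the limit exceeds $1$. The spectral radius of a skew-adjoint map equals its norm. ∎

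On a large cluster, synchronous dSAGA thus needs about $2d$ samples per node or more, whereas $(1+o(1))d$ suffice without synchronisation. Lemma 2 of Calauzènes and Le Roux states the limit of $\|I-H_k^{-1}H_l\|_2$ with $\sqrt\gamma$ in place of $h$. That value is too small, since a norm is at least the spectral radius.

## 4. Performance under limited communication

We first allow local optimisations to overlap and to stop early. We then determine the number of exchanges needed for every $\rho$.

### 4.1 Overlapping local optimisations

We use a bounded-delay model in the spirit of Recht et al. (2011). If node $k$ makes the $t$-th write, it used the averages from time $t-\tau_{t,k}$, where $0\le\tau_{t,k}\le\min(t,\tau)$. The delay $\tau_{t,k}$ may be any function of $k$ and of the past. One can think of $\tau$ as the number of nodes computing at once.

**Theorem 4 (Delays).** *Assume (S), $\tau\ge1$ and*
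$$\tau\rho\le\frac K8\cdot\frac{p_{\min}}{p_{\max}}.\tag{4}$$
*Then (1) holds with $q$ replaced by $1-\alpha$, where $\alpha=\min\{p_{\min}/4,\,1/(2\tau)\}$.*

*Conversely, let $K$ be even, $p_k=1/K$, $\tau<K$ and $(\tau+1)\rho\ge17K$. Then $\mathbb E\|e^t\|^2$ is unbounded for some instance and some delays.*

*Proof.* We have $e^{t+1}=e^t-E_{k_t}s^t$ with $s^t_k=e^t_k-(Me^{t-\tau_{t,k}})_k$. Write $p=p_{\min}$ and
$$R_t=\mathbb E\,\Phi(r^t),\qquad\sigma_t^2=\mathbb E\,\Phi(s^t),\qquad\bar\sigma_t^2=\frac1\tau\sum_{j=t-\tau}^{t-1}\sigma_j^2,$$
where terms with a negative index are zero.

The difference $r^t-s^t$ is the sum over $j=t-\tau,\dots,t-1$ of the vectors $ME_{k_j}s^j$, each with some blocks set to zero. By (3), $\mathbb E\,\Phi(ME_{k_j}s^j)\le\chi\sigma_j^2/K^2$. Minkowski's inequality gives
$$\big(\mathbb E\,\Phi(r^t-s^t)\big)^{1/2}\le\frac{\tau\sqrt\chi}K\,\bar\sigma_t+\nu_t\tag{5}$$
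with $\nu_t=0$. We keep the term $\nu_t\geq 0$ for use in Section 4.2.

We now bound the terms of (2). Condition (4) and $p_{\max}\ge 1/K$ imply $\chi/K^2\le p/8$. So the second and third terms together contribute at most $-\frac78p\sigma_t^2$.

For the last term, we use $\|Pv\|^2\le p_{\max}\Phi(v)$, $\|I-M\|^2\le1+\chi$ and $\chi(1+\chi)\le\rho^2$. By (4) and (5), its contribution is at most
$$\frac p4\sigma_t\bar\sigma_t+2\sqrt{1+\chi}\,\sigma_t\nu_t\le\frac{5p}{32}\sigma_t^2+\frac p8\bar\sigma_t^2+\frac{32(1+\chi)}p\nu_t^2 .$$
The same two inequalities also give
$$R_t\le\Big(\sigma_t+\frac{\bar\sigma_t}8+\nu_t\Big)^2\le\frac54\Big(\sigma_t^2+\frac{\bar\sigma_t^2}8+8\nu_t^2\Big).$$
We write $R_t=(1-\alpha)R_t+\alpha R_t$ and apply this bound to the second part, with $\alpha\le p/4$. The total coefficients of $\sigma_t^2$ and $\bar\sigma_t^2$ are at most $-\frac{13}{32}p$ and $\frac{21}{128}p$. Hence
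$$R_{t+1}\le(1-\alpha)R_t-\frac p5\big(2\sigma_t^2-\bar\sigma_t^2\big)+\frac{35(1+\chi)}p\nu_t^2.\tag{6}$$

For $\lambda\in[1-\alpha,1]$ we have $\lambda^{-\tau}\le2$. Thus, for every $t_1$,
$$\sum_{t<t_1}\lambda^{-t}\big(2\sigma_t^2-\bar\sigma_t^2\big)\ge0.\tag{7}$$
Multiplying (6) by $(1-\alpha)^{-t-1}$ and summing gives $R_t\le(1-\alpha)^tR_0$. This proves the first claim.

For the converse, take the two-group instance with $w^0\ne w^*$. Cut time into blocks of $\tau+1$ writes, all of which read the averages from the start of their block. A given node writes during a block with probability
$$\theta=1-(1-1/K)^{\tau+1}\ge\frac{\tau+1}{2K}.$$
Each block multiplies $\mathbb Ee$ by $(1-\theta)I+\theta M$, and so multiplies $\|\mathbb Ee\|^2$ by $(1-\theta)^2+\theta^2\chi/4$. Since $\chi\ge\rho-1$, we have $\theta\chi\ge8$, and this factor exceeds $1$. ∎

For nodes of comparable speed, the stability condition is therefore $\tau\rho\lesssim K$. The constant threshold of the synchronous algorithm corresponds to $\tau\approx K$. To tolerate a larger $\rho$, fewer nodes must compute at once.

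### 4.2 Stopping after finitely many passes

When $U$ is finite, $w_k$ is inexact and $\hat g_k$ is no longer the gradient at $w_k$. The linear rate survives both errors.

**Theorem 5 (Finite $U$).** *Assume (S), $\tau\ge1$ and (4). Suppose that each $f_{k,i}$ is $L$-smooth and $\mu$-strongly convex, and that SAGA uses fresh samples and the step $1/(2(\mu n+L))$. If*
$$U\ge32\Big(1+\frac L{\mu n}\Big)\log\frac L{\mu\alpha},$$
*then $\mathbb Ef(\bar w^t)-f^*\le8\alpha^{-3}(1-\alpha/2)^t\Delta$.*

*Proof.* Let $w^*+e_k$ be the exact minimiser of the last local problem of node $k$, or $w^0$ before its first update. Write
$$w_k=w^*+e_k+a_k,\qquad \hat g_k=g_k(w^*+e_k)+b_k .$$

We use Theorem 1 of Defazio et al. (2014a). Its Lyapunov function is the mean Bregman divergence of the stored points from the minimiser, plus $c$ times the squared distance of the iterate to it. The constant $c$ lies in $[\mu,3L]$. Each step multiplies the expectation of this function by at most $1-\frac\mu{2(\mu n+L)}$.

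Here the iterate and the stored points all start at $\bar w$, which differs from the minimiser by $H_k^{-1}\bar g$. The initial value is therefore at most $4(L/\mu)|\bar g|^2_{H_k^{-1}}$. By smoothness, $|a_k|^2_{H_k}+|b_k|^2_{H_k^{-1}}$ is at most $3L/\mu$ times the final value. As $\alpha\le1/8$, our choice of $U$ gives, conditionally on the past and on $k$,
$$\mathbb E\big[|a_k|^2_{H_k}+|b_k|^2_{H_k^{-1}}\big]\le\alpha^{14}\,|\bar g|^2_{H_k^{-1}}.$$

Let $Z_t$ be the expectation of $\frac1K\sum_k(|a_k|^2_{H_k}+|b_k|^2_{H_k^{-1}})$ at time $t$, so that $Z_0=0$. Let $\bar a,\bar b$ be the averages of the errors. They add $\bar a-H_k^{-1}\bar b$, evaluated at time $t-\tau_{t,k}$, to block $k$ of $r^t-s^t$. By (S), inequality (5) then holds with
$$\nu_t^2=2(1+\rho)\sum_{j=t-\tau}^tZ_j .$$
Next, $\bar g=\frac1K\sum_lH_le_l+\bar b$. Lemma 1(c) and (S) give
$$Z_{t+1}\le(1-p)Z_t+2(1+\rho)\alpha^{14}\sum_{j=t-\tau}^t(R_j/p+Z_j).$$

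Fix $t_1$ and $\lambda=1-\alpha/2$. Put $\mathcal R=\sum_{t\le t_1}\lambda^{-t}R_t$ and $\mathcal Z=\sum_{t\le t_1}\lambda^{-t}Z_t$. Each of $8$, $1+\rho$, $\tau+1$ and $1/p$ is at most $1/\alpha$. Summing (6) and the last inequality with weights $\lambda^{-t}$, and using (7), we obtain
$$\mathcal R\le2R_0/\alpha+\alpha^{-8}\mathcal Z,\qquad\mathcal Z\le\alpha^9(\mathcal R+\mathcal Z).$$
Hence $\mathcal R+\mathcal Z\le4R_0/\alpha$. The claim follows from $R_0\le2\Delta/\alpha$ and $\mathbb Ef(\bar w^t)-f^*\le R_t/p+(1+\rho)Z_t$. ∎

### 4.3 Reducing the number of exchanges for every $\rho$

We return to $U=\infty$. We now assume that the server knows $\rho$ and chooses which nodes to contact. Set $\omega=\sqrt{K/\rho}$.

Given a pair $z=(x,y)$ in place of $(\bar w,\bar g)$, node $k$ replies
$$T_k(z)=\big(x-H_k^{-1}y,\ g_k(x)-y\big).$$
One synchronous round of dSAGA is the map $T=\frac1K\sum_kT_k$. We seek its fixed point with a variant of the variance-reduced extragradient method of Alacaoglu and Malitsky (2022), from which we take the pull towards a snapshot. The method uses only affine combinations. It can therefore be analysed in the inner product of Section 3, which the server does not know.

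For an integer batch size $m$, let $\beta=m/(4K)$ and $\eta=\omega\beta$. Given a snapshot $\tilde z$, let
$$\hat T(z)=T(\tilde z)+\frac1m\sum_{i=1}^m\big(T_{k_i}(z)-T_{k_i}(\tilde z)\big),$$
with fresh independent uniform nodes $k_i$ at each call.

> **Algorithm 2: one epoch of extragradient dSAGA**
>
> Set $\tilde z=z$, and contact every node to obtain $T(\tilde z)$. Repeat $\lceil1/\beta\rceil$ times:
> 1. $z_1=(1-\beta)z+\beta\tilde z$.
> 2. $z_2=(1-\eta)z_1+\eta\,\hat T(z_1)$.
> 3. $z=(1-\eta)z_1+\eta\,\hat T(z_2)$.

**Theorem 6 (Upper bound).** *Assume (S), $\rho\ge1/K$ and $1\le m\le\sqrt{K\min(1,\rho)}$. An epoch uses at most $11K$ exchanges, in at most $11K/m$ parallel rounds. After $j$ epochs from $z=(w^0,0)$, the first component $\bar w$ of $T(z)$ satisfies*
$$\mathbb Ef(\bar w)-f^*\le(1+\rho)(1+\omega/2)^{-j}\Delta .$$

*Proof.* An epoch makes $K+2m\lceil4K/m\rceil$ exchanges in $1+2\lceil4K/m\rceil$ rounds, which gives the costs.

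Associate with $z=(x,y)$ the error $e(z)=(x-H_k^{-1}y-w^*)_k$, and let $\tilde e=e(\tilde z)$. The map $z\mapsto e(z)$ is affine. We have $e(T(z))=Me(z)$ and
$$e(\hat T(z))=M\tilde e+\frac Km\sum_iME_{k_i}\big(e(z)-\tilde e\big).$$
This has mean $Me(z)$ and, by Lemma 1(b), variance at most $\frac\rho m\|e(z)-\tilde e\|^2$.

Put $S=\eta M$. Our parameters satisfy
$$\eta\le\tfrac14,\qquad\beta\le\tfrac14,\qquad\|S\|^2\le\tfrac1{16},\qquad\eta^2\rho/m=\beta/4 .$$
Consider one iteration, conditionally on the past. Let $e,u,v,e^+$ be the errors of $z$, $z_1$, $z_2$ and the new $z$. Then
$$v=(1-\eta)u+Su+\xi,\qquad e^+=Gu+S\xi+\xi',\qquad G=(1-\eta)(I+S)+S^2 .$$
Here $\xi$ and $\xi'$ are martingale differences with
$$\mathbb E\|\xi\|^2\le\tfrac\beta4\|u-\tilde e\|^2,\qquad\mathbb E\|\xi'\|^2\le\tfrac\beta4\mathbb E\|v-\tilde e\|^2 .$$

Since $S$ is skew-adjoint,
$$\|Gu\|^2=(1-\eta)^2\|u\|^2-(1-\eta^2)\|Su\|^2+\|S^2u\|^2\le(1-\eta)^2\|u\|^2-\tfrac78\|Su\|^2,$$
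$$\mathbb E\|v-\tilde e\|^2\le\big(2+\tfrac1{16}\big)\|u-\tilde e\|^2+2\eta^2\|u\|^2+2\|Su\|^2 .$$
Adding the three contributions to $\mathbb E\|e^+\|^2$, and using $(1-\eta)^2+\eta^2/8\le1-\eta$, we get
$$\mathbb E\|e^+\|^2\le(1-\eta)\|u\|^2+\tfrac34\beta\|u-\tilde e\|^2 .$$
Expanding $u=(1-\beta)e+\beta\tilde e$ shows that $\|u\|^2\le(1-\beta)\|e\|^2+\beta\|\tilde e\|^2-\beta\|u-\tilde e\|^2$. As $1-\eta\ge\frac34$,
$$\mathbb E\|e^+\|^2\le(1-\eta)\big[(1-\beta)\|e\|^2+\beta\|\tilde e\|^2\big].$$

Let $\theta=1-(1-\eta)(1-\beta)\le\eta+\beta$. Solving this recursion from $e=\tilde e$, one epoch multiplies $\mathbb E\|e\|^2$ by at most
$$1-\frac\eta\theta\Big(1-(1-\theta)^{\lceil1/\beta\rceil}\Big)\le\frac{1+\omega\exp(-1-\omega)}{1+\omega}\le\frac1{1+\omega/2}.$$
Initially $\|e\|^2=2\Delta$, and Lemma 1(c) gives the bound on $f$. ∎

If $\rho<1/K$, synchronous dSAGA already achieves this rate. Each of its rounds multiplies $\|e\|^2$ by at most $\rho^2\le\omega^{-2}\le(1+\omega/2)^{-1}$.

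### 4.4 Optimality of the number of exchanges

A *span method* starts at $w^0=0$ with the subspace $V=\{0\}$. An exchange with node $k$ replaces $V$ by the smallest $H_k$-invariant subspace that contains $V$ and $g_k(0)$. The output lies in $V$. This allows any number of local gradients, proximal steps and exact solves per exchange. The order of the nodes may even be chosen with full knowledge of the instance.

Related bounds for finite-sum oracles, in terms of $L/\mu$, are due to Woodworth and Srebro (2016) and Hannah et al. (2018). For our model, we adapt the chain used by Arjevani and Shamir (2015).

**Theorem 7 (Lower bound).** *For all $K\ge2$, $\rho>0$ and $t\ge1$, there is an instance with $\max_{k,l}\|I-H_k^{-1}H_l\|_2\le\rho$ on which every output $w$ of a span method after $t$ exchanges satisfies*
$$f(w)-f^*\ge\tfrac12(1+\omega)^{-6\lceil12t/K\rceil}\Delta .$$

*Proof.* Let $\ell=\lceil12t/K\rceil$. For each word $c\in\{1,\dots,K\}^\ell$ with no two equal consecutive letters, create a chain of variables $x_0,\dots,x_\ell$. On this chain, give node $k$ the loss
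$$\frac12\sum_ix_i^2+\frac\rho4\sum_{i:\,c_i=k}(x_{i-1}-x_i)^2-x_0 .$$
Let $f_k$ be the sum of these losses over all chains. The links of one node are disjoint, so $H_k=I+\rho\Pi_k$ for an orthogonal projection $\Pi_k$. Hence $\|I-H_k^{-1}H_l\|_2\le\rho\|\Pi_k-\Pi_l\|_2\le\rho$.

Suppose that, on the chain $c$, the vectors of $V$ are supported on $\{0,\dots,i\}$. An exchange with node $k$ can extend this support only if $k=c_{i+1}$, and then by only one coordinate. So $x_\ell=0$ unless $c$ is a subsequence of the list of contacted nodes.

That list has at most $\binom t\ell\le(3t/\ell)^\ell\le(K/4)^\ell$ subsequences of length $\ell$. There are at least $(K/2)^\ell$ chains. Thus $x_\ell=0$ on at least half of them.

On every chain, $f$ has the same Hessian $A$, which is the identity plus $\frac\rho{2K}$ times the Laplacian of the path. The minimiser $x^*$ is the first column of $A^{-1}$. It satisfies
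$$x_i^*\propto\cosh\big((\ell+\tfrac12-i)\theta\big),\qquad\text{where }\cosh\theta=1+\omega^2,\ \theta>0 .$$
Since $\exp\theta\le(1+\omega)^3$, we have $x_\ell^*/x_0^*\ge\exp(-\ell\theta)\ge(1+\omega)^{-3\ell}$.

The initial excess loss of each chain is $x_0^*/2$. By symmetry, $(A^{-1})_{\ell\ell}=(A^{-1})_{00}=x_0^*$. If $x_\ell=0$, the Cauchy–Schwarz inequality therefore gives an excess loss of at least $(x_\ell^*)^2/(2x_0^*)$. Summing over the chains proves the claim. ∎

For $\varepsilon$ small enough in terms of $K$ and $\rho$, Sections 4.3 and 4.4 show that the optimal number of exchanges for span methods is
$$\Theta\left(\frac{K\log(1/\varepsilon)}{\log\big(1+\sqrt{K/\rho}\big)}\right),$$
with absolute constants. For $\rho\ge K$ this is $\Theta(\sqrt{K\rho}\log(1/\varepsilon))$. Taking $m=\lfloor\sqrt K\rfloor$ then uses $O(\sqrt\rho\log(1/\varepsilon))$ rounds, which also matches the round lower bound of Arjevani and Shamir (2015). At $\rho=K/2$, Algorithm 1 is already optimal up to a constant, without knowing $\rho$.

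## 5. Conclusion

The outer iteration of dSAGA is skew-symmetric in the metric defined by the local Hessians. As a result, random asynchronous updates tolerate dissimilarity of order $K$, where synchronous updates tolerate only a constant. We gave the exact worst-case rate, extended linear convergence to unknown speeds, delays and finitely many local passes, and determined the optimal number of exchanges.

Like the original analysis, ours is restricted to quadratic losses, and we ran no experiments. The results apply to the Newton systems of a general loss whose local Hessians satisfy (S), but they do not establish global convergence of Algorithm 1 for such a loss. It also remains open whether the rate of Theorem 6 can be reached when the server does not choose which nodes report.
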